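# Squared Extrapolation Beyond Contractions: Exact Lipschitz Thresholds for the Hybrid and Composite Schemes on Monotone Decreasing Maps

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Varadhan and Roland showed that their squared extrapolation (SQUAREM) schemes converge from every starting point when the underlying map is monotone decreasing with Lipschitz constant $L<1$. We study how large $L$ may be for such maps on a Hilbert space. Let $\varphi$ be the golden ratio. In dimension at least two, the two schemes they recommend, SqHyb1 and COMP1, converge for all such maps if and only if $L<\sqrt\varphi$. For $1\le L\le\sqrt\varphi$ we also find their exact worst-case convergence factors. For SqMPE1 the condition $L<1$ is sharp in these dimensions. SqRRE1 converges for $L<\sqrt3$, a bound that we do not claim is sharp. On the real line the schemes coincide, and the exact threshold is $2+\sqrt5$. Finally, monotonicity can be dropped for the three squared schemes if the map is defined on the whole space and $L\le1/\sqrt3$, but not if $L\ge(1+\sqrt{17})/8$.

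## 2 Introduction

Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $H$. We seek a fixed point $x^*$ of a map $F:\Omega\to\Omega$. Given $x_n$, put
$$r_n=F(x_n)-x_n,\qquad v_n=F(F(x_n))-2F(x_n)+x_n .$$
The SQUAREM schemes of Varadhan and Roland [7] stop if $r_n=0$, and otherwise set
$$x_{n+1}=x_n+2t_nr_n+t_n^2v_n. \tag{1}$$
Our $t_n$ is their $-\alpha_n$. Omitting the index, the steplengths of SqRRE1, SqMPE1 and SqHyb1 are
$$t^R=-\frac{\langle r,v\rangle}{\|v\|^2},\qquad t^M=-\frac{\|r\|^2}{\langle r,v\rangle},\qquad t^H=wt^M+(1-w)t^R,$$
where $w=|\langle r,v\rangle|/(\|r\|\|v\|)$. The composite scheme COMP1 of [7] is
$$x_{n+1}=x_n+(t^M+t^R)r_n+t^Mt^Rv_n .$$
The geometric mean steplength $t^G=\|r\|/\|v\|$ was introduced in [8]. We study these iterations without restarts or other safeguards.

Write $F\in\mathcal M_L$ if, for all $y,z\in\Omega$,
$$\langle F(y)-F(z),y-z\rangle\le0, \tag{2}$$
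$$\|F(y)-F(z)\|\le L\|y-z\|. \tag{3}$$
A scheme *converges on* $\mathcal M_L$ if its iterates tend to a fixed point for every $\Omega\subset H$, every $F\in\mathcal M_L$ and every $x_0\in\Omega$.

The main convergence result of [7, Section 5.5] says that the three squared schemes converge on $\mathcal M_L$ when $L<1$. In that range the plain iteration $x_{n+1}=F(x_n)$ already converges. For $L>1$ the result restricts the steplength to an interval depending on $L$, which the adaptive rules are not shown to respect. COMP1 is not analyzed there.

Squaring originates with Raydan and Svaiter [4], and was carried over to nonlinear problems in [5]. Linear convergence for symmetric positive definite linear systems is proved in [4] and, for higher orders, by Lepage-Saucier [2]. Global convergence for the EM algorithm is obtained in [8] by modifying the steplength to keep the likelihood monotone. We know of no earlier exact threshold for the unmodified nonlinear schemes. The closest result of this type concerns a different method. Quartz, Liu and De Sterck [3] proved that Anderson acceleration with memory one has the sharp threshold $(3+2\sqrt5)/11$ on general contractions.

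Our results for $\mathcal M_L$ are listed below, with $\varphi=(1+\sqrt5)/2$. The failures in the first five rows refer to $\dim H\ge2$.

| Scheme | Converges for | Can fail at |
|---|---|---|
| SqMPE1 | $L<1$ (known [7]) | $L=1$ |
| SqHyb1 | $L<\sqrt\varphi$ | $L=\sqrt\varphi$ |
| COMP1 | $L<\sqrt\varphi$ | $L=\sqrt\varphi$ |
| Steplength $t^G$ | $L\le3/2$ | $L=\sqrt3$ |
| SqRRE1 | $L<\sqrt3$ | $L=2+\sqrt5$ |
| All five, $H=\mathbb R$ | $L<2+\sqrt5$ | $L=2+\sqrt5$ |

The proof in [7] estimates the distance to $x^*$. We estimate the next residual instead, by comparing $x_{n+1}$ with the two points at which $F$ has just been evaluated. Several of the resulting bounds are equalities for a plane rotation, and this gives the exact thresholds.

## 3 Background and Basic Results

### 3.1 One Cycle

Let $F\in\mathcal M_L$, and put
$$K=L^2,\qquad N=1+K,\qquad \rho(t)=(1-t)^2+Kt^2,\qquad f(t)=\frac{1-t}{t}\rho(t).$$
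The function $\rho$ has its minimum $K/N$ at $t=1/N$, and $\rho(2/N)=1$. For $N\le8$, the arithmetic-geometric mean inequality gives
$$f'(t)=N+2-t^{-2}-2Nt\le N+2-3N^{2/3}\le0 .$$
Thus $f$ is nonincreasing on $(0,1]$ in every case where we use it.

Fix a cycle, and write $x=x_n$, $y=F(x)$, $z=F(y)$, $u=x_{n+1}$. Put $r=y-x$ and $s=z-y$, so that $v=s-r$. All estimates are homogeneous, so within a cycle we rescale the norm to have $\|r\|=1$. Define
$$\mu=-\langle r,s\rangle,\qquad \sigma=\|s\|,\qquad \ell=K-\sigma^2 .$$
Then $0\le\mu\le\sigma\le L$, and
$$\|v\|^2=N+2\mu-\ell,\qquad t^R=\frac{1+\mu}{\|v\|^2},\qquad t^M=\frac1{1+\mu},\qquad w=\frac{1+\mu}{\|v\|}. \tag{4}$$
In particular $t^R=wt^G$, $t^M=t^G/w$, and $t^H=h(w)t^G$ with $h(w)=1+w-w^2$. It follows from (4) that
$$t^R\le t^M\le1,\qquad w\ge N^{-1/2},\qquad t^R\ge\begin{cases}1/N,&L\ge1,\\ 1/(1+L),&L\le1.\end{cases} \tag{5}$$
The last case amounts to $\sigma^2+(1-L)\mu\le L$, and does not need $\mu\ge0$.

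With steplengths in $(0,1]$, the point $u$ is a convex combination of $x,y,z$, so the iterates stay in $\Omega$.

**Lemma 3.1.** *Let $F\in\mathcal M_L$. If $\|r_{n+1}\|\le q\|r_n\|$ for all $n$, with $q<1$, then $F$ has a unique fixed point $x^*$, and $\|x_n-x^*\|\le q^n\|r_0\|$.*

*Proof.* By (2), $\|x-x'\|\le\|(F(x)-x)-(F(x')-x')\|$ for all $x,x'\in\Omega$. Hence $(x_n)$ is a Cauchy sequence, and its limit is a fixed point. The same inequality gives uniqueness and the error bound. □

### 3.2 The Rotation

Let $\Omega$ be a plane, identified with $\mathbb C$, and let $F(x)=iLx$. Then $F\in\mathcal M_L$, and at every cycle
$$\mu=\ell=0,\qquad t^M=1,\qquad t^R=1/N,\qquad w=t^G=N^{-1/2}.$$
Since $|1-t+iLt|^2=\rho(t)$, the update (1) multiplies both $\|x_n\|$ and $\|r_n\|$ by $\rho(t_n)$. COMP1 multiplies them by $\sqrt{\rho(1)\rho(1/N)}=K/\sqrt N$.

## 4 Residual Inequalities

Throughout this section $F\in\mathcal M_L$ and $\|r\|=1$. We add instances of (2) and (3) with nonnegative weights, as is usual in performance estimation [6]. The averaging of two Lipschitz inequalities in the first lemma is also used for Anderson acceleration in [3, Eq. (19)].

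**Lemma 4.1.** *Let $t_1,t_2\in(0,1]$, $u=x+(t_1+t_2)r+t_1t_2v$ and $\bar r=r+t_1v$. Then*
$$\|F(u)-u\|^2\le\rho(t_2)\|\bar r\|^2+t_1(1-t_1)\Big(\ell+2\,\frac{1-t_2}{t_2}\,\mu\Big). \tag{6}$$
*If $t_1=t_2=t$, then*
$$\|F(u)-u\|^2\le\max\{\rho(t)^2,f(t)\}. \tag{7}$$

*Proof.* Put $\bar x=x+t_1r$ and $\bar y=y+t_1s$. Then $\bar y-\bar x=\bar r$ and $u=\bar x+t_2\bar r$. Apply (3) to the pairs $(u,x)$ and $(u,y)$, and average with weights $1-t_1$ and $t_1$. Do the same with (2). The results are
$$\|F(u)-\bar y\|^2\le Kt_2^2\|\bar r\|^2+t_1(1-t_1)\ell,$$
$$t_2\langle F(u)-\bar y,\bar r\rangle\le t_1(1-t_1)\mu .$$
Expanding the squared norm of $F(u)-u=(F(u)-\bar y)+(1-t_2)\bar r$ gives (6).

For $t_1=t_2=t$ we have $\|\bar r\|^2=\rho(t)-t^2\ell-2t(1-t)\mu\in[0,\rho(t)]$. The right side of (6) becomes
$$\rho(t)\|\bar r\|^2+\frac{1-t}{t}\big(\rho(t)-\|\bar r\|^2\big).$$
This is affine in $\|\bar r\|^2$, and its endpoint values give (7). □

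Very short and very long steps need other weights. Define
$$\begin{aligned}
A&=2(1-t)^2\big(Nt^2+2(1-t)/t\big),& B&=t^2\rho(t)+(1-t)^2(2t-1),\\
C&=2Kt^2+2(1-t)^2(2-t)/t,& D&=1-4t+2t^2,
\end{aligned}$$
and
$$Q_j=\rho(t)^2+A\mu-B\ell-j(C\mu+D\ell).$$
For $p\in\{x,y\}$, let
$$\lambda_p=K\|u-p\|^2-\|F(u)-F(p)\|^2,\qquad m_p=-\langle F(u)-F(p),u-p\rangle .$$
These four numbers are nonnegative.

**Lemma 4.2.** *Let $0<t\le1$, $u=x+2tr+t^2v$ and $0\le j\le2(1-t)/(2-t)$. Then*
$$\|F(u)-u\|^2\le Q_j-(1-j)\lambda_y\le Q_j .$$

*Proof.* Write $u=ax+by+cz$, with $a=(1-t)^2$, $b=2t(1-t)$, $c=t^2$. We claim that
$$\|F(u)-u\|^2+j\lambda_x+(1-j)\lambda_y+\frac{2(1-j)a}{c}m_x+2\Big(\frac{(1-j)b}{c}-j\Big)m_y=Q_j. \tag{8}$$
All weights are nonnegative for the stated $j$, so the lemma follows from (8). Both sides are affine in $j$, so it suffices to check $j=0$ and $j=1-t$. When $t=1$, only $j=0$ is allowed.

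For $j=0$, the terms containing $F(u)$ cancel, because $a(x-u)+b(y-u)+c(z-u)=0$. The left side, multiplied by $c$, is
$$2a\langle u-x,y-u\rangle+2b\langle u-y,z-u\rangle+cK\|u-y\|^2-c\|z-u\|^2 .$$
Substitute
$$u-x=(1-a)r+cs,\qquad u-y=-ar+cs,\qquad z-u=ar+(1-c)s .$$
Using $a+b+c=1$ and $b^2=4ac$, we obtain $c(Na^2+A\mu+B\sigma^2)$. This equals $cQ_0$, since $Na^2+BK=\rho(t)^2$.

For $j=1-t$, the weights are those in the proof of Lemma 4.1. Keeping the slack terms in that proof shows that the left side of (8) is
$$\rho(t)^2+g\,\big(t\ell+2(1-t)\mu\big),\qquad g=1-t-t\rho(t).$$
This is $Q_{1-t}$, since $A-(1-t)C=2(1-t)g$ and $B+(1-t)D=-tg$. □

The next lemma uses the dependence of the steplength on the data. A long step can occur only when $\|v\|$ is small, and then $\ell$ is large enough to compensate.

**Lemma 4.3.** *Let $L\ge1$, and let $\tau\in[1/2,1]$ satisfy*
$$1+N/4\le N\tau\le2,\qquad \tau(2\tau-1)\rho(\tau)\ge2(1-\tau)^3. \tag{9}$$
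*If $1/N\le t\le1$ and $t\|v\|\le\tau\sqrt N$, then $u=x+2tr+t^2v$ satisfies*
$$\|F(u)-u\|^2\le\max\{\rho(\tau)^2,f(t)\}.$$

*Proof.* For $t\le\tau$, use (7) and $\rho(t)\le\rho(\tau)$.

Let $\Delta=t-\tau\ge0$. The function
$$B-A/2=(2t-1)\rho(t)-2(1-t)^3/t$$
increases on $[1/2,1]$ and is nonnegative at $\tau$. Hence $A\le2B$. Also $B\ge t^2\rho(t)$, and (4) gives
$$\ell-2\mu=N-\|v\|^2\ge N(1-\tau^2/t^2)\ge0 .$$
Therefore
$$Q_0\le\rho(t)^2-B(\ell-2\mu)\le\rho(t)\big(\rho(t)-N(t^2-\tau^2)\big)=\rho(t)\big(\rho(\tau)-2\Delta\big).$$
Write $\rho(t)=\rho(\tau)+e\Delta$, where $e=N(t+\tau)-2$. By (9), we have $e-2\le N\Delta$, $2e\ge N$ and $\rho(\tau)\le1$. Thus
$$Q_0\le\rho(\tau)^2+\rho(\tau)(e-2)\Delta-2e\Delta^2\le\rho(\tau)^2 .$$
Lemma 4.2 completes the proof. □

## 5 Convergence of the Squared and Composite Methods

### 5.1 Exact Factors and Thresholds

**Theorem 5.1.** *Let $F\in\mathcal M_L$. At every cycle, $\|r_{n+1}\|\le q\|r_n\|$, where*
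$$q=\begin{cases}
L^2&\text{for SqMPE1, if }0.7\le L\le1,\\[1mm]
\dfrac{L^2(1+2L^2)}{(1+L^2)^2}&\text{for SqHyb1, if }1\le L\le\sqrt\varphi,\\[3mm]
\dfrac{L^2}{\sqrt{1+L^2}}&\text{for COMP1, if }1\le L\le\sqrt3 .
\end{cases}$$
*The rotation attains equality at every cycle. Consequently, if $\dim H\ge2$, SqMPE1 converges on $\mathcal M_L$ if and only if $L<1$, and each of SqHyb1 and COMP1 converges on $\mathcal M_L$ if and only if $L<\sqrt\varphi$.*

*Proof. SqMPE1.* By (5), $1/(1+L)\le t\le1$. Since $\rho$ is convex and $f$ is nonincreasing,
$$\rho(t)\le\max\Big\{L^2,\frac{2L^2}{(1+L)^2}\Big\}=L^2,\qquad f(t)\le\frac{2L^3}{(1+L)^2}\le L^4 .$$
Here we used $L(1+L)^2\ge2$. Now apply (7).

*SqHyb1.* Let $w_0=N^{-1/2}\in[1/\varphi,1/\sqrt2]$ and $\tau=w_0h(w_0)$. Since $h$ decreases on $[1/2,1]$, (5) gives
$$t^H\|v\|=h(w)\le h(w_0)=\tau\sqrt N .$$
We check (9). First,
$$N\tau=1+w_0^{-1}-w_0\in[1+1/\sqrt2,\,2],\qquad N/4\le\varphi^2/4<1/\sqrt2 .$$
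Second, $\tau=1-(1-w_0)(1-w_0^2)\in[3/4,1]$ and $\rho(\tau)\ge K/N\ge1/2$. Hence
$$\tau(2\tau-1)\rho(\tau)\ge3/16>2(1-\tau)^3 .$$
So Lemma 4.3 applies, with
$$\rho(\tau)=(1-w_0^2)(2-w_0^2)=K(2N-1)/N^2=q .$$
Finally, $f(t)\le f(1/N)=K^2/N\le q^2$. The last inequality is equivalent to $(N-1)(N^2-3N+1)\le0$, which holds for $2\le N\le\varphi^2$.

*COMP1.* Use (6) with $t_1=t^M$ and $t_2=t^R$. Put
$$k=\frac{1-t_2}{t_2}=\frac{\mu+\sigma^2}{1+\mu},\qquad \nu=1-t_1,\qquad \bar\nu=1-t_2=\frac{k}{1+k}.$$
Then $0\le\nu\le\bar\nu$ and $(1-\nu)\mu=\nu$. Moreover,
$$\|\bar r\|^2=k-(1+k)\nu,\qquad \ell+2k\mu=K-k+(1+k)\mu,\qquad \rho(t_2)=\frac{K+k^2}{(1+k)^2}.$$
The right side of (6) therefore equals
$$f(t_2)+(K-1-2k)\,\nu(\bar\nu-\nu).$$
If $2k\ge K-1$, this is at most $f(1/N)=K^2/N$. Otherwise $k<1$, and $\nu(\bar\nu-\nu)\le\bar\nu^2/4$ bounds it by
$$\frac{k}{(1+k)^2}\Big(K+\frac{k^2}2+\frac{k(K-1)}4\Big)\le\frac{K+1}4\le\frac{K^2}N .$$

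Equality in all three cases follows from Section 3.2. The first factor is less than one exactly when $K<1$. The other two are less than one exactly when $K^2<K+1$, that is, when $K<\varphi$. The classes $\mathcal M_L$ increase with $L$, so Lemma 3.1 gives convergence below each threshold. At the threshold the rotation keeps $\|x_n\|$ constant, and this map belongs to every larger class. □

### 5.2 A General Steplength Criterion

**Theorem 5.2.** *Let $F\in\mathcal M_L$ with $1\le L\le3/2$, and let $\gamma\ge1$. Suppose that the steplengths in (1) satisfy*
$$t_n^R\le t_n\le\min\{1,\gamma t_n^G\}.$$
*If $\gamma^2(1+L^2)<4$, then $\|r_{n+1}\|\le q\|r_n\|$ for some $q=q(L,\gamma)<1$, and the iterates converge. If $\gamma^2(1+L^2)\ge4$, some such sequence of steplengths fails on the rotation.*

*Proof.* At $\tau=2/N\ge8/13$, the first and last inequalities in (9) are strict. For the last one, note that $24/169>250/2197$. We can therefore choose $\tau\in[\gamma/\sqrt N,2/N)$ satisfying the hypotheses of Lemma 4.3. For $t\ge1/2$ we have $f(t)\le N/4\le13/16$, so
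$$\|F(u)-u\|^2\le\max\{\rho(\tau)^2,13/16\}<1 .$$

For $t\le1/2$, regard $F$ as a member of $\mathcal M_{3/2}$. Then $K=9/4$, $N=13/4$ and $t\ge4/13$. With $j=2(1-t)/(2-t)$,
$$Q_j=\rho(t)^2+2t^2(1-t)\Big((1-t)N-\frac{2K}{2-t}\Big)\mu+\Big(\frac1{2-t}-Nt^3\Big)t\ell .$$
The coefficient of $\mu$ is nonpositive, because $(1-t)N\le K$. The coefficient of $t\ell$ decreases on $[4/13,1/2]$, and starts at $13/22-16/169<1/2$. The condition $t\ge t^R$ gives
$$t\ell\le Nt-1-(1-2t)\mu\le5/8 .$$
Hence $Q_j\le(13/16)^2+5/16=249/256$. Lemmas 4.2 and 3.1 give the first assertion.

If $\gamma^2N\ge4$, the steplength $t=2/N$ is admissible on the rotation, and $\rho(t)=1$. □

**Corollary 5.3.** *Let $\dim H\ge2$.*

*(a) For $4/9\le\theta<1$, the scheme with steplength $\theta t^M+(1-\theta)t^R$ converges on $\mathcal M_L$ if and only if $L<\theta^{-1/2}$.*

*(b) The scheme with steplength $t^G$ converges on $\mathcal M_{3/2}$, but not on $\mathcal M_{\sqrt3}$.*

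*Proof.* In (a) we may assume $L\ge1$. The ratio $t/t^G=\theta/w+(1-\theta)w$ is convex in $w\in[N^{-1/2},1]$, so it is at most
$$\gamma=\max\{1,(1+\theta K)/\sqrt N\}.$$
If $\theta K<1$, then $L<3/2$ and $\gamma^2N<4$, so Theorem 5.2 applies. In (b), take $\gamma=1$. The rotation gives $t=2/N$ when $\theta K=1$ in (a), and when $K=3$ in (b). □

### 5.3 The Reduced Rank Scheme

**Theorem 5.4.** *If $F\in\mathcal M_L$ and $L<\sqrt3$, then SqRRE1 satisfies $\|r_{n+1}\|\le q\|r_n\|$ for some $q=q(L)<1$, and its iterates converge.*

*Proof.* Regard $F$ as a member of $\mathcal M_{\sqrt3}$, and use Lemma 4.2 with $K=3$. Then $t=t^R\in[1/4,1]$, and (4) gives $t\ell=4t-1+(2t-1)\mu$. Eliminating $\ell$, we find
$$t(1-Q_j)=P_0-P_1\mu+j(R_0+R_1\mu),$$
where
$$\begin{aligned}
P_0&=(2t-1)^4+4t^3(1-t),& P_1&=3(1-2t+4t^3-4t^4),\\
R_0&=(4t-1)(1-4t+2t^2),& R_1&=(1-2t)^2(1+2t)+2(1-t+t^2).
\end{aligned}$$
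Both $P_0$ and $R_1$ are positive. Choose $j=\max\{P_1,0\}/R_1$. This is admissible, because
$$2(1-t)R_1-(2-t)P_1=t\big[(1-2t)^2(1+2t)+12t^3(1-t)\big]\ge0 .$$
With this choice, $1-Q_j\ge\psi(t):=(P_0+jR_0)/t$. If $P_1\le0$, then $\psi(t)=P_0/t>0$. If $P_1>0$, then
$$tR_1\psi(t)=P_0R_1+P_1R_0=2t(2t-1)^2\big(1+t(8t^2-6t+4)\big).$$
So $\psi$ is continuous and nonnegative, and it vanishes only at $t=1/2$, where $j=1/2$.

Since $F$ is actually $L$-Lipschitz and $\mu\ge0$,
$$\lambda_y\ge(3-L^2)\|t^2s-(1-t)^2r\|^2\ge(3-L^2)(1-t)^4 .$$
Lemma 4.2 now gives
$$1-\|F(u)-u\|^2\ge\psi(t)+(3-L^2)(1-j)(1-t)^4 .$$
The right side is continuous and positive on $[1/4,1]$, so it has a positive minimum. Apply Lemma 3.1. □

### 5.4 The Scalar Case

For $H=\mathbb R$ we have $w=1$, and all the schemes reduce to Steffensen's map
$$S(x)=\frac{xz-y^2}{x-2y+z},\qquad S(x^*)=x^* .$$
The following proof uses the classical idea of obtaining convergence by excluding period two; see Kahan [1].

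**Theorem 5.5.** *For $H=\mathbb R$, the schemes converge on $\mathcal M_L$ if and only if $L<2+\sqrt5$.*

*Proof.* Necessity is shown in Section 6.1. Suppose $L<2+\sqrt5$, so that $L^2-4L-1<0$. A fixed point lies between $x$ and $F(x)$, and we translate it to $0$. The map $S$ is continuous, and $S(x)$ lies between $x$ and $F(x)$. Also $S(x)=x+tr$, with $t=1/(1+\sigma)\ge1/(1+L)$ and $|r|\ge|x|$. Therefore
$$xS(x)\ge0\quad\Longrightarrow\quad |S(x)|\le\frac{L}{1+L}|x| . \tag{10}$$

We claim that
$$x>0,\quad S(x)\le\xi<0\quad\Longrightarrow\quad S(\xi)<x . \tag{11}$$
Scale so that $x=1$. With letters local to this proof, write
$$F(1)=-a,\quad F(-a)=b,\quad \xi=-c,\quad F(-c)=e,\quad F(e)=-g .$$
Then $0<c\le a\le L$, $b\ge e\ge0$ and $c\ge e/L$. Suppose $S(\xi)\ge1$. Then $e\ge1$, and so $g\ge a$. The inequalities $S(1)\le-c$ and $S(-c)\ge1$ give, respectively,
$$a^2\ge b+c(1+2a+b)\ge e+e(1+2a+e)/L,$$
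$$e^2\ge c+2e+g(1+c)\ge2e+a+e(1+a)/L .$$
If $e\ge a$, the first line yields $a(L-3)\ge L+1$. If $e\le a$, the second yields $e(L-1)\ge3L+1$. Since $a\le L$, either conclusion forces $L^2-4L-1\ge0$. This contradiction proves (11). The same statement holds with the signs reversed.

If the iterates reach $0$ or eventually keep one sign, they converge by (10). Otherwise, (10) and (11) show that the positive iterates decrease to some $\xi_+\ge0$ and the negative ones increase to some $\xi_-\le0$. By continuity, $S(\xi_\pm)=\xi_\mp$. By (11), one of these limits is zero, and hence both are. □

### 5.5 Convergence Without Monotonicity

**Theorem 5.6.** *Let $F:H\to H$ satisfy (3) with $L\le1/\sqrt3$; condition (2) is not assumed. There is an absolute constant $q<1$ such that every choice $t_n\in[t_n^R,t_n^M]$ in (1) gives*
$$\|x_{n+1}-x^*\|\le q\|x_n-x^*\| .$$

*Proof.* The fixed point exists because $F$ is a contraction. Take $L=1/\sqrt3$ and $\|r\|=1$. Formulas (4) and the bound $t\ge1/(1+L)$ remain valid. If $t\le1$, the triangle inequality gives
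$$\|u-x^*\|\le(1-t+tL)^2\|x-x^*\|\le\Big(\frac{2L}{1+L}\Big)^2\|x-x^*\| .$$

Now let $t\ge1$, and put $\beta=\langle r,s\rangle$. The condition $t\le t^M$ means
$$0\le1-1/t\le\beta\le\sigma\le1/\sqrt3, \tag{12}$$
so $t<3$. Completing the square in $\|z-x^*\|^2\le\|y-x^*\|^2/3$ places $x^*$ in the ball with center $p=y+3s/2$ and radius $R=\sqrt3\,\sigma/2$. We show that
$$\|u-p\|<\|x-p\|-2R . \tag{13}$$

The right side of (13) is $\sqrt{1+3\beta+9\sigma^2/4}-\sqrt3\,\sigma$. It decreases in $\sigma$ and increases in $\beta$. By (12), it is at least $\sqrt Y-1$, where $Y=19/4-3/t$. On the left,
$$u-p=(t^2-3/2)s-(t-1)^2r .$$

If $t^2\le3/2$, then
$$\|u-p\|\le\frac{3/2-t^2}{\sqrt3}+(t-1)^2\le\frac1{2\sqrt3}<\frac{\sqrt7}2-1\le\sqrt Y-1 .$$

If $t^2\ge3/2$, then (12) gives
$$\|u-p\|^2\le E(t):=\frac{(t^2-3/2)^2}{3}+\frac{(t-1)^3(3-t-t^2)}t .$$
From $2\sqrt Y\le5Y/9+9/5$ we get $(\sqrt Y-1)^2\ge59/45-4/(3t)$. With $\eta=t-2\in[-4/5,1]$,
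$$t\Big(\frac{59}{45}-\frac4{3t}-E(t)\Big)=\frac{22-19\eta}{180}+\frac{\eta^2}3\,(13+26\eta+14\eta^2+2\eta^3).$$
The cubic increases on this interval and equals $17/125$ at its left endpoint. The right side is therefore positive, which proves (13).

It follows that
$$\frac{\|u-x^*\|}{\|x-x^*\|}\le\frac{\|u-p\|+R}{\|x-p\|-R}<1 .$$
The middle expression is a continuous function of $(t,\beta,\sigma)$ on the compact set (12), so its maximum is less than one. □

## 6 Two Cycling Examples

Both examples are scalar. They extend to any nonzero $H$ through $x\mapsto F(\langle x,e\rangle)e$, where $e$ is a unit vector.

### 6.1 A Monotone Decreasing Map

Let $L=2+\sqrt5$ and $F(x)=-L\max\{-1,\min\{x,1\}\}$. Then $F\in\mathcal M_L$. From $x=1$ we get $y=-L$ and $z=L$. Since $L^2=4L+1$,
$$S(1)=\frac{L-L^2}{1+3L}=-1 .$$
As $F$ is odd, each scheme alternates between $1$ and $-1$.

### 6.2 A Contraction

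This map has the same shape as the one used for Anderson acceleration in [3, Section 4.1]. Let $L=(1+\sqrt{17})/8$ and $a=L/(1+2L)$. Let $F$ be odd and continuous, with slope $-L$ on $[0,a]$ and slope $L$ on $[a,\infty)$.

Then $F(1)=a$, and all the steplengths at $x=1$ equal $1/(1-L)$. Since $4L^2=L+1$,
$$S(1)=1-\frac{1+L}{(1+2L)(1-L)}=-1 .$$
Each scheme again has a cycle of period two. Thus the constant $1/\sqrt3\approx0.577$ in Theorem 5.6 cannot be raised to $(1+\sqrt{17})/8\approx0.640$.

## 7 Discussion

The experiments in [7] suggest that SqHyb1 is more stable than SqMPE1, and that SqRRE1 is the least prone to blowing up. On $\mathcal M_L$, in dimension at least two, the three thresholds are strictly ordered in this way. For $1\le L<\sqrt\varphi$, both SqHyb1 and COMP1 converge although the plain iteration need not, and they do so without knowing $L$.

The thresholds for SqRRE1, for $t^G$, and for general contractions are only bracketed here. One obstacle to closing the first two gaps is that finitely many values satisfying (2) and (3) need not extend to a map with both properties [6].

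The results also do not cover slowly converging EM algorithms. Condition (2) fails when the Jacobian at an interior point has a positive eigenvalue, as EM Jacobians usually do. Theorem 5.6 allows positive eigenvalues, but only for fairly strong contractions. Section 6.2 shows that contractivity alone cannot give global convergence when $L$ is near one.

## 8 Summary and Conclusions

For monotone decreasing Lipschitz maps in dimension at least two, the condition $L<1$ of [7] is sharp for SqMPE1. For SqHyb1 and COMP1 the sharp condition is $L<\sqrt\varphi$, and for $1\le L\le\sqrt\varphi$ a plane rotation attains the worst convergence factor among all maps in the class. SqRRE1 converges at least for $L<\sqrt3$, and the exact scalar threshold is $2+\sqrt5$. Without monotonicity, the squared schemes converge for maps of the whole space with $L\le1/\sqrt3$.
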